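# Teaching No-Regret Learners via Demonstrations: Minimax Rates under Limited Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a curriculum can accelerate an imitation learner whose model and update rule are unknown and whose policy can only be sampled. We assume that the learner's log-loss regret relative to the target policy is at most $R$. The teacher may request, on average, $k$ sampled actions from the learner per time step. For a fixed finite action set, $R\ge2$ and small $\epsilon$, the minimax number of demonstrations needed to reach total variation error $\epsilon$, over finite episodic MDPs of all horizons, is

$$\Theta\left(\frac{R}{\epsilon^2\sqrt{1+k}}+\frac{R\log(1/\epsilon)}{\epsilon}\right).$$

The upper bound is attained by a teacher that only samples from the expert and the learner. It needs no action probabilities, features, rewards or transition model. If exact likelihoods are available, the answer is $R/\log\frac1{1-\epsilon}$ up to one demonstration, and the better of two expert rollouts attains it. Thus probing gives a square-root speed-up, and over unrestricted horizons no finite probing rate matches exact observation. The same teachers give convergence bounds for Bayesian learners, linear behavioral cloning, and linear maximum causal entropy IRL with stochastic dynamics.

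## 1 Introduction

In teaching via demonstrations, a teacher chooses which expert trajectories an imitation learner sees. Yengera, Devidze, Kamalaruban and Singla [1] proposed to show the trajectory with the largest likelihood ratio between the expert's policy and the learner's current policy. The rule does not refer to the learner's update, so it can be applied when that update is unknown, as in tutoring.

Two gaps separate this rule from that application. First, its convergence analysis covers one learner, linear MaxEnt-IRL in deterministic environments. Second, the rule needs the learner's action probabilities, whereas a teacher usually sees only actions. The authors of [1] experiment with estimating the policy by probing every state. They leave open both convergence bounds for other learners and teaching with fewer queries.

We address the two questions together. The starting point is that the logarithm of the ratio in [1] is the learner's instantaneous log-loss regret. A learner with small regret can therefore be taught by any teacher that reliably makes this quantity large. The problem is to do so from a few samples, along a trajectory of arbitrary length. Our contributions are the following.

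1. We give a sample-only teacher whose guarantee depends on the learner only through its regret. The bound has no further dependence on the horizon or the number of states (Theorem 2).
2. We prove lower bounds that match for every finite probing budget when the action set is fixed, and match within $O(\log A)$ for $A$ actions (Theorems 1 and 4). They hold even if the teacher knows the environment, probes any states, and selects any trajectory.
3. With exact likelihoods, we show that two candidate rollouts per round are minimax optimal, including the leading constant (Theorem 3).

### 1.1 Comparison to Existing Approaches on Teaching Unknown Learners

The logarithmic bounds in [1, 2, 3] concern specified gradient learners and assume a sufficiently rich set of examples. In [1], the step size must also shrink with $\epsilon$, and the constant in the bound depends on that step size. Liu et al. [4] teach linear learners with unknown features by querying their predictions. They assume a known loss and synthesized or rescaled examples. Dasgupta et al. [5] teach a black-box learner that fits deterministic labels, given access to its predictions. Our targets may be stochastic, and our learners need not be parametric.

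Foster, Block and Misra [6] show that cloning a stochastic expert from $n$ independent trajectories has error $O(\sqrt{\log|\Pi|/n})$ for a finite class $\Pi$. They also show that interactive expert queries do not improve the $n^{-1/2}$ rate in general. Zhao and Zhu [7] obtain $1/n$ rates in tabular problems by giving the student the teacher's probabilities. In our setting the learner receives only trajectories and keeps its own algorithm, so the improvement comes entirely from selection. Rajaraman et al. [8] obtain exponential savings for a different objective, final-answer accuracy, using a verifier and boosting.

### 1.2 Additional Related Work on Selection and Online Learning

**Selection.** The ratio of [1] also appears as the reducible loss used for data selection [9]. Feeding hard examples to an online learner is a classical idea [10]. Herding [11] and online thinning [12] show that selection can outperform independent sampling in other settings. Theorem 3 is a short argument in this tradition. Our main technical work concerns sampled feedback.

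**Techniques.** Lemma 3 is in the spirit of bounds on variation distance by a predictable process [13]. Lemma 5 is a maximal version of the random dyadic window argument from selective prediction [14, 15].

## 2 Formal Problem Setup

**Environment.** We consider an episodic MDP with finitely many states, $A\ge2$ actions, and horizon $H$. The initial distribution and transitions are arbitrary. Policies may depend on the history, which we absorb into the state.

The target, or *expert*, policy is $\pi^E$, and $P^E$ is its law on trajectories $\xi=(s_1,a_1,\dots,s_H,a_H)$. A *demonstration* is a trajectory with $P^E(\xi)>0$. All logarithms are natural unless marked otherwise.

**Teacher-learner interaction.** In round $t$, the learner holds a policy $\pi_t$ with trajectory law $P_t$. The teacher examines the learner and supplies a demonstration $\xi_t$. The learner then updates. We consider two kinds of examination.

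- *Exact access.* The teacher can evaluate $\pi_t(a\mid s)$.
- *Budget $k$.* The teacher can *probe* any state $s$ and receive an independent sample from $\pi_t(\cdot\mid s)$. Probes may be adaptive. For every past and every current policy, the expected number of probes in the round is at most $kH$.

Probes do not change the learner's policy.

**Generic learner model.** A learner is any possibly randomized rule mapping past demonstrations to a policy. We assume $\pi_t(a\mid s)>0$ wherever $\pi^E(a\mid s)>0$. Define

$$Z_t(\xi)=\sum_{h=1}^H\log\frac{\pi^E(a_h\mid s_h)}{\pi_t(a_h\mid s_h)}=\log\frac{P^E(\xi)}{P_t(\xi)},\qquad \mathrm{Reg}_T=\sum_{t=1}^TZ_t(\xi_t).$$

In the notation of [1], $Z_t=\log(\Psi^L_t/\Psi^E)$. An *$R$-regret learner* satisfies $\mathrm{Reg}_T\le R$ almost surely, for every $T$ and every sequence of demonstrations. Theorems 2 and 3 also cover regret that grows with $T$.

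**Teaching objective.** Let $\mathrm{err}_t=\mathrm{TV}(P^E,P_t)$. For every reward whose returns lie in $[0,1]$, the value gap between $\pi^E$ and $\pi_t$ is at most $\mathrm{err}_t$.

Let $\tau_\epsilon$ be the number of demonstrations given before the first round with $\mathrm{err}_t\le\epsilon$. Let $N_\epsilon\ge\tau_\epsilon$ be the total number of rounds with $\mathrm{err}_t>\epsilon$.

**Definition 1.** The minimax teaching complexity with budget $k$ is

$$N_k^*(R,\epsilon)=\sup_{\text{MDP},\,\pi^E}\ \inf_{\text{teacher}}\ \sup_{R\text{-regret learner}}\mathbb E[\tau_\epsilon].$$

The outer supremum is over MDPs with $A$ actions and any horizon. The teacher knows the MDP and $\pi^E$ and may supply any demonstration. We define $N^*_{\mathrm{exact}}$ in the same way for exact access.

Our upper bounds control $\mathbb E[N_\epsilon]$, so the teacher need not detect success. If $\mathbb E[N_\epsilon]\le N$, a uniformly random round among the first $\lceil N/\delta\rceil$ has error at most $\epsilon$ with probability at least $1-\delta$.

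## 3 Curriculum Design by Comparing the Expert and the Learner

**Exact access.** The teacher PAIR draws two independent expert trajectories and supplies the one with larger $Z_t$.

**Limited observability.** The teacher RACE acts during a single episode. At each visited state, it tests whether the learner underuses an action proposed by the expert.

> **Algorithm 1: one round of RACE, with integer parameter $J\ge0$**
>
> 1. With probability $1/2$, set $j=J$. Otherwise, draw $j$ uniformly from $\{0,\dots,J\}$. Put $\kappa=2^j$ and $m=\kappa^2$.
> 2. Start an episode. At each visited state $s$:
>    - Draw a candidate $a\sim\pi^E(\cdot\mid s)$.
>    - Repeatedly choose the expert or the learner by a fair coin, and sample its action at $s$. The first to produce $a$ a total of $m$ times wins.
>    - If the expert wins, play $a$. Otherwise, play a fresh sample from $\pi^E(\cdot\mid s)$.
> 3. Supply the resulting trajectory.

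When the learner agrees with the expert at a state, the demonstrated action has exactly the expert's distribution. Noise in the races therefore does not, by itself, shift the states that the teacher visits. This property makes a horizon-free bound possible.

The random choice of $\kappa$ is also important. A very sensitive teacher can follow many insignificant errors and be led away from a significant one. The lower bound in Appendix C.3 shows that every finite-budget teacher pays for this in the worst case.

## 4 Theoretical Analysis of the Curriculum Strategies

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** Let $A\ge2$, $R\ge2$, $0<\epsilon\le10^{-3}$ and $0\le k<\infty$. Then

$$N_k^*(R,\epsilon)\le CR\left(\frac{\log(1/\epsilon)}{\epsilon}+\frac1{\epsilon^2\sqrt{1+k/A}}\right),$$

$$N_k^*(R,\epsilon)\ge cR\left(\frac{\log(1/\epsilon)}{\epsilon}+\frac1{\epsilon^2\big(\log A+\sqrt{(k/A)\log A}\big)}\right).$$

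The upper bound also holds for $\mathbb E[N_\epsilon]$. Moreover,

$$\frac R{\log\frac1{1-\epsilon}}-1\le N^*_{\mathrm{exact}}(R,\epsilon)\le\frac R{\log\frac1{1-\epsilon}}.$$

For fixed $A$, multiplying the probing budget by four halves the number of demonstrations in the range $1\ll k\ll(\epsilon\log(1/\epsilon))^{-2}$, up to constants. Beyond this range, further probes do not improve the minimax order.

### 4.1 Upper Bounds

**Theorem 2.** RACE uses at most $4^JA$ probes and $4^JA+2$ expert samples per step in expectation. For every MDP, learner and $T$,

$$\frac1T\sum_{t=1}^T\mathbb E[\mathrm{err}_t]\le C\left((J+1)\frac{\mathbb E[\mathrm{Reg}_T]}T+\sqrt{\frac{\mathbb E[\mathrm{Reg}_T]}{2^JT}}\right).$$

For an $R$-regret learner,

$$\mathbb E[N_\epsilon]\le CR\left(\frac{J+1}\epsilon+\frac1{2^J\epsilon^2}\right).$$

**Theorem 3.** For every MDP, learner and $T$, PAIR satisfies

$$\mathbb E\sum_{t=1}^T\log\frac1{1-\mathrm{err}_t}\le\mathbb E[\mathrm{Reg}_T].$$

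With probability at least $1-\delta$, the sum on the left is at most $\mathrm{Reg}_T+\log(1/\delta)$ for all $T$ simultaneously. Both statements also hold for the rule of [1], which maximizes $Z_t$ over all demonstrations.

For comparison, independent expert demonstrations and Pinsker's inequality give average error at most $\sqrt{\mathbb E[\mathrm{Reg}_T]/(2T)}$. PAIR gives at most $\mathbb E[\mathrm{Reg}_T]/T$.

### 4.2 Lower Bounds

**Theorem 4.** Under the parameter restrictions of Theorem 1, each of the following holds for some deterministic MDP, target and randomized $R$-regret learner, against every teacher with budget $k$.

(a) With horizon one,
$$\mathbb E[\tau_\epsilon]\ge \frac{cR}{\epsilon^2\big(\log A+\sqrt{(k/A)\log A}\big)}.$$

(b) With a horizon depending on $k$ and $\epsilon$,
$$\mathbb E[\tau_\epsilon]\ge \frac{cR\log(1/\epsilon)}{\epsilon}.$$

These learners are adversarial: they keep making errors for as long as their regret guarantee allows. Proposition 1 below exhibits a square-root limit for an ordinary gradient learner as well.

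### 4.3 Analysis for Standard Learner Models

**Corollary 1.** The following regret bounds can be inserted into the theorems above.

(a) *Bayesian learner.* Suppose $\pi^E$ belongs to a finite class $\Pi$, and the learner uses the posterior predictive policy under the uniform prior. Then $R=\log|\Pi|$. In particular, PAIR gives $\mathbb E[N_\epsilon]\le\log|\Pi|/\epsilon$.

(b) *Linear CrossEnt-BC.* Suppose $\pi^E=\pi_{\theta^*}$, with $\theta^*$ in a closed convex parameter set. Let $\|\theta_1-\theta^*\|\le D$, and let all update gradients have norm at most $B$. Projected gradient descent with step size $D/(B\sqrt T)$ has $\mathrm{Reg}_T\le DB\sqrt T$.

(c) *Linear MaxEnt-IRL.* Consider the finite-horizon causal model, with update gradient $\mu^{\pi_{\theta_t}}-\mu^{\xi_t}$, where $\mu$ denotes expected or observed feature sums. Under the assumptions and step size in (b), RACE gives $\mathbb E[\mathrm{Reg}_T]\le DB\sqrt T$, for arbitrary stochastic transitions.

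The horizon can enter (b) and (c) through $B$.

For the next result, take $H=2$, actions $\pm1$, and a uniform expert. Either action at the initial state leads to a uniformly random one of $n$ states. The learner has zero features at the initial state. Elsewhere its feature is $\phi(s,a)=a\sigma_s$, where the $\sigma_s$ are independent uniform signs hidden from the teacher. It runs unprojected CrossEnt-BC, with $\theta^*=0$ and $\mathrm{err}_t=|\tanh\theta_t|/2$.

**Proposition 1.** In this example, suppose the teacher has budget $k$, executes one episode per round, and cannot choose transitions. For deterministic step sizes $0\le\eta_t\le1/(1+\sqrt{2k})$,

$$\mathbb E|\theta_{T+1}|\ge|\theta_1|\prod_{t=1}^T\big(1-(1+\sqrt{2k})\eta_t\big)-\frac{(2k+1)T^2}n.$$

Thus, for large $n$, probing raises the contraction rate by at most a factor $1+\sqrt{2k}$.

## 5 Discussion and Conclusions

A regret guarantee is enough to make an unknown learner teachable. For fixed action sets, Theorem 1 gives the minimax cost at every probing budget and under exact access.

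The result counts demonstrations separately from probes and expert samples. It is most useful when examining the learner is cheaper than training it. It is also a worst-case result over learners, and particular learners may be taught faster. The construction for the logarithmic term uses an exponentially long horizon, and we have not optimized constants.

Three questions remain open here: the complexity at a prescribed horizon, the remaining $O(\log A)$ gap, and useful regret bounds for neural networks trained by gradient descent.

## A List of Appendices

- Appendix B proves the upper bounds.
- Appendix C proves the lower bounds and completes Theorem 1.
- Appendix D proves the results for standard learners.

## B Proofs of the Upper Bounds

### B.1 Auxiliary Lemmas

Fix a round, the learner's policy, and $\kappa=\sqrt m\ge1$. At a state $s$, write $p=\pi^E(\cdot\mid s)$. On the support of $p$, put

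$$z(a)=\frac{\pi_t(a\mid s)}{p(a)}-1>-1.$$

Let $\frac12+b(a)$ be the probability that the expert wins the race for $a$. The demonstrated action has distribution

$$q(a)=p(a)\big(1+b(a)-\mathbb E_pb\big).$$

**Lemma 1.** The signs of $b$ and $z$ are opposite, and $|b|\le\min\{1/2,\kappa|z|\}$. If $|z|\le1$, then $|b|\ge\frac1{12}\min\{1,\kappa|z|\}$.

*Proof.* Each occurrence of $a$ belongs to the expert independently with probability $v=1/(2+z)$. The expert wins if it has a majority of the first $2m-1$ occurrences. Hence $\frac12+b=\Pr(U\le v)$, where $U\sim\mathrm{Beta}(m,m)$ is the median of $2m-1$ independent uniforms. This gives the sign claim.

The density of $U$ is symmetric and unimodal, with maximum $2m\binom{2m}m4^{-m}\le2\kappa$. Put

$$x=|v-\tfrac12|=\frac{|z|}{2(2+z)},\qquad F(x)=\Pr(\tfrac12\le U\le\tfrac12+x).$$

Then $|b|=F(x)\le\min\{1/2,\kappa|z|\}$.

The variance of $U$ is $1/(4(2m+1))$, so Chebyshev's inequality gives $F(1/(2\kappa))\ge1/4$. Since $F$ is nondecreasing and concave, $F(x)\ge\frac14\min\{1,2\kappa x\}$. Finally, $x\ge|z|/6$ when $|z|\le1$. ∎

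Define $\psi(x)=\min\{x^2,|x|\}$ and

$$e(s)=\mathbb E_p\psi(\kappa z)+\kappa|\mathbb E_pz|,\qquad g(s)=\mathbb E_q[-\log(1+z)].$$

**Lemma 2.** We have $\mathrm{KL}(q\|p)\le e(s)\le24\kappa\,g(s)$.

*Proof.* By Lemma 1,

$$\mathrm{KL}(q\|p)\le\chi^2(q\|p)=\mathrm{Var}_p(b)\le\mathbb E_p\min\{1,\kappa^2z^2\}\le e(s).$$

Since $\mathbb E_pz\le0$,

$$d:=\mathbb E_p[-\log(1+z)]=|\mathbb E_pz|+\mathbb E_p[z-\log(1+z)]\ge0.$$

Using $\mathbb E_pb\le1/2$ and the sign claim in Lemma 1,

$$g(s)=(1-\mathbb E_pb)\,d-\mathbb E_p[b\log(1+z)]\ge\frac d2+\mathbb E_p\big[|b|\,|\log(1+z)|\big].$$

If $z>1$, then $z-\log(1+z)\ge0.3z=0.3\psi(\kappa z)/\kappa$. If $|z|\le1$, then $|\log(1+z)|\ge|z|/2$, so

$$|b|\,|\log(1+z)|\ge\frac{\psi(\kappa z)}{24\kappa}.$$

Adding these contributions gives $g(s)\ge e(s)/(24\kappa)$. ∎

Write $P=P^E$, $Z=Z_t$, and $W=\sum_he(s_h)$.

**Lemma 3.** $\mathbb E_P\min\{1,\kappa^2Z^2\}\le21\,\mathbb E_P\min\{1,W\}$.

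*Proof.* Put $w=\mathbb E_P\min\{1,W\}$ and

$$I_h=\mathbf 1\{e(s_1)+\dots+e(s_h)\le1\}.$$

The indicator $I_h$ is known before $a_h$ is drawn. Also, $W':=\sum_hI_he(s_h)\le\min\{1,W\}$.

Let $z_h$ be the value of $z$ at $(s_h,a_h)$. Call step $h$ *large* if $|z_h|>1/(2\kappa)$, and *small* otherwise. At a large step, $\psi(\kappa z_h)\ge\max\{1/4,\kappa|z_h|/2\}$. Therefore

$$P(W>1)\le w,\qquad P(\text{some large step has }I_h=1)\le4w.\tag{1}$$

Set $X_h=\log(1+z_h)\mathbf 1\{h\text{ small}\}$. At a small step,

$$|X_h-z_h|\le z_h^2=\psi(\kappa z_h)/\kappa^2,\qquad |X_h|\le2|z_h|.$$

Consequently,

$$\big|\mathbb E[X_h\mid s_h]\big|\le|\mathbb E_pz|+\mathbb E_p[|z|\mathbf 1_{\rm large}]+\mathbb E_p[z^2\mathbf 1_{\rm small}]\le\frac{2e(s_h)}\kappa,$$

and $\mathbb E[X_h^2\mid s_h]\le4e(s_h)/\kappa^2$.

Split $X=\sum_hI_hX_h$ into its martingale and predictable parts. The preceding bounds give

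$$\kappa^2\mathbb E X^2\le8\,\mathbb EW'+8\,\mathbb E(W')^2\le16w.$$

Outside the two events in (1), $Z=-X$. Adding their probabilities proves the lemma. ∎

### B.2 Proof of Theorem 2

**Number of samples.** A race ends no later than the expert's $m$-th occurrence of $a$. Until that time, each side is sampled $m/p(a)$ times in expectation. Averaging over $a\sim p$ gives at most $mA$ samples per side. The candidate and its possible replacement use two more expert samples.

**One scale.** Let $Q$ be the demonstration law for a fixed $\kappa$, and put

$$G_\kappa=\mathbb E_QZ=\mathbb E_Q\sum_hg(s_h).$$

Lemma 2 and the chain rule give

$$0\le\mathrm{KL}(Q\|P)\le\mathbb E_QW\le24\kappa G_\kappa.$$

For any function $f$ with values in $[0,1]$, the triangle inequality gives

$$\sqrt{\mathbb E_Pf}\le\sqrt{\mathbb E_Qf}+\|\sqrt P-\sqrt Q\|_2.$$

Also, $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(Q\|P)$. Taking $f=\min\{1,W\}$, we obtain $\mathbb E_Pf\le4\mathbb E_QW$. Lemma 3 now yields

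$$\mathbb E_P\min\{1,\kappa^2Z^2\}\le C_0\kappa G_\kappa,\qquad C_0=2016.\tag{2}$$

**Combining scales.** For every $y\ge0$,

$$\min\{1,y\}\le\min\{y,2^{-J}\}+2\sum_{j=0}^J2^{-j}\min\{1,4^jy^2\}.\tag{3}$$

Indeed, the first term suffices if $y\le2^{-J}$. Otherwise, the term with the smallest $j$ satisfying $y\ge2^{-j}$ suffices.

The conditional expected regret of the round is

$$G=\frac12G_{2^J}+\frac1{2(J+1)}\sum_{j=0}^JG_{2^j}.$$

Furthermore, $\mathrm{err}_t=\mathbb E_P(1-e^{-Z})_+\le\mathbb E_P\min\{1,|Z|\}$. Apply (3) to $|Z|$, bound its first term by Cauchy–Schwarz, and use (2). This gives

$$\mathrm{err}_t\le\sqrt{2C_0G/2^J}+4C_0(J+1)G.\tag{4}$$

The expectations of $G$ over the first $T$ rounds sum to $\mathbb E[\mathrm{Reg}_T]$. Jensen's inequality proves the average-error bound.

If $\mathrm{err}_t>\epsilon$, then (4) implies

$$G\ge\frac1{8C_0}\min\left\{\frac\epsilon{J+1},\,2^J\epsilon^2\right\}.$$

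Since $G\ge0$ in every round, summing and letting $T\to\infty$ proves the bound on $\mathbb E[N_\epsilon]$. ∎

### B.3 Proof of Theorem 3

Condition on the past and on $\pi_t$. Let $u,u'$ be the values of $P_t/P^E$ at the two candidates. They are independent, and $\mathbb Eu'\le1$. By concavity,

$$\mathbb E e^{-Z_t(\xi_t)}=\mathbb E\min\{u,u'\}\le\mathbb E\min\{u,1\}=1-\mathrm{err}_t.$$

Jensen's inequality gives the expectation bound. The process

$$e^{-\mathrm{Reg}_T}\prod_{t\le T}(1-\mathrm{err}_t)^{-1}$$

is a nonnegative supermartingale starting at one. Its maximal inequality gives the high-probability bound. Maximizing $Z_t$ over all demonstrations can only decrease $e^{-Z_t(\xi_t)}$, so the same proof applies to the rule of [1]. ∎

## C Proofs of the Lower Bounds

For a policy $\nu$, write $Z^\nu=\log(P^E/P^\nu)$. A *procedure* is a teacher's strategy for one round. Its *transcript* consists of its private randomness, probes, answers and demonstration.

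### C.1 Auxiliary Lemmas

**Lemma 4.** Suppose a random policy $\nu$ always satisfies $\mathrm{TV}(P^E,P^\nu)>\epsilon$ and $|Z^\nu|\le1$. Suppose every procedure with budget $k$ has $\mathbb EZ^\nu(\xi)\le\gamma$, where $\gamma>0$. Then some $R$-regret learner forces $\mathbb E[\tau_\epsilon]\ge(R-1)/\gamma$.

*Proof.* The learner draws a fresh copy of $\nu$ each round until its regret exceeds $R-1$. It then uses $\pi^E$ forever. Its regret never exceeds $R$, and the switch occurs after exactly $\tau_\epsilon$ demonstrations.

There is nothing to prove if $\mathbb E[\tau_\epsilon]=\infty$. Otherwise, optional stopping with bounded increments gives

$$R-1\le\mathbb E[\mathrm{Reg}_{\tau_\epsilon}]\le\gamma\,\mathbb E[\tau_\epsilon].\qquad∎$$

Let $H=4^L$. Define a *random window* $I$ as follows. Draw $\ell$ uniformly from $\{L+1,\dots,2L\}$, and put $n=2^\ell$. Then choose uniformly among the $H/n$ dyadic intervals of length $n$ in $\{1,\dots,H\}$.

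For $x\in\mathbb R^H$, let $\bar x$ be its mean on $I$, and put

$$\Delta(x,I)=\max_{I'\text{ a prefix of }I}\frac1n\left|\sum_{h\in I'}(x_h-\bar x)\right|.$$

**Lemma 5.** $\mathbb E_I\Delta(x,I)\le4\|x\|_2/\sqrt{LH}$.

*Proof.* Let $f_\ell$ average $x$ over dyadic intervals of length $2^\ell$, and put $d_\ell=f_{\ell-1}-f_\ell$. These differences are orthogonal, so $\sum_\ell\|d_\ell\|_2^2\le\|x\|_2^2$. On $I$,

$$x-\bar x=\sum_{i=0}^{\ell-1}d_{\ell-i}.$$

The vector $d_{\ell-i}$ sums to zero on each dyadic interval of length $n2^{-i}$. After cancellation, a prefix sum of it therefore involves at most $n2^{-i}$ entries. By Cauchy–Schwarz,

$$\Delta\le\sum_{i=0}^{\ell-1}2^{-i/2}\left(\frac1n\sum_{h\in I}d_{\ell-i}(h)^2\right)^{1/2}.$$

For each fixed $i$, the expression in parentheses has expectation at most $\|x\|_2^2/(LH)$, where we set it to zero if $i\ge\ell$. Apply Jensen's inequality and $\sum_{i\ge0}2^{-i/2}<4$. ∎

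We also use the Hájek–Rényi–Chow inequality [16]. If $(M_i)$ is a square-integrable martingale with $M_0=0$ and $0<c_1\le c_2\le\cdots$, then

$$\Pr(\exists i\le n:|M_i|\ge c_i)\le\sum_{i\le n}\frac{\mathbb E(M_i-M_{i-1})^2}{c_i^2}.\tag{5}$$

### C.2 Proof of Theorem 4(a)

Take one state, $H=1$, and $n=\lfloor A/2\rfloor$. The expert is uniform on actions $(i,y)\in\{1,\dots,n\}\times\{\pm1\}$. For independent uniform signs $\sigma_i$, define

$$\nu(i,y)=\frac{1-\beta y\sigma_i}{2n},\qquad\beta=3\epsilon.$$

The error is $3\epsilon/2$. Also, $|Z^\nu|\le1$ and $Z^\nu(i,y)\le\beta y\sigma_i+\beta^2$.

Let $Y_i$ be the sum of the signs $y$ among answers with index $i$. The posterior mean of $\sigma_i$ is $-\tanh(\alpha Y_i)$, where $\alpha=\operatorname{artanh}\beta\le2\beta$. Hence

$$\mathbb EZ^\nu\le\beta^2+\beta\,\mathbb E\min\{1,2\beta\max_i|Y_i|\}.\tag{6}$$

For $\lambda\in[\beta,1]$, each probe multiplies $e^{\pm\lambda Y_i}$ in conditional expectation by at most

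$$1+\frac{\cosh\lambda-1+\beta\sinh\lambda}{n}\le e^{2\lambda^2/n}.$$

Thus $\sum_{i,\pm}\exp(\pm\lambda Y_i-2\lambda^2K/n)$ is a supermartingale, where $K$ counts probes. Optional stopping and Jensen's inequality give

$$\mathbb E\max_i|Y_i|\le\frac{\log(2n)}\lambda+\frac{2\lambda k}n.$$

Choose $\lambda=\min\{1,\sqrt{n\log(2n)/k}\}$, with $\lambda=1$ if $k=0$. If $\lambda\ge\beta$, the last bound is at most $\log(2n)+3\sqrt{k\log(2n)/n}$. If $\lambda<\beta$, then $1\le2\beta\sqrt{k\log(2n)/n}$, and we bound the minimum in (6) by one. In both cases,

$$\mathbb EZ^\nu\le C\epsilon^2\big(\log A+\sqrt{(k/A)\log A}\big).$$

Lemma 4 completes the proof. ∎

### C.3 Proof of Theorem 4(b)

The construction hides errors of many different sizes. Each error is spread over so many steps that probes cannot reveal its size. The teacher can then exploit only a constant number of sizes at once.

**The environment.** Let $J$ be the largest integer such that $\rho:=2^{-J}/20$ exceeds $13\epsilon$. Then $J\ge1$, $J\ge c\log(1/\epsilon)$, and $\rho\le26\epsilon$.

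There are $J2^{J+1}$ equally likely initial states. Each is the root of a deterministic binary tree with horizon $H=4^L$. The expert chooses actions $\pm1$ uniformly, and any other actions are unused. We will take $L$ large.

**The random policy.** Independently draw:

- a random window $I$, of length $n$;
- a uniform sign $\sigma_s$ for every state;
- a uniformly random partial labeling of the roots, with exactly $2^j$ roots labeled $\delta_j=2^{-j}/10$ for each $j=1,\dots,J$.

The fraction $p_j$ of roots labeled $\delta_j$ satisfies

$$p_j\delta_j=\rho/J.\tag{7}$$

Along a trajectory, renumber the steps in $I$ as $1,\dots,n$. Set

$$S_i=\frac1{\sqrt n}\sum_{r\le i}a_r\sigma_{s_r}.$$

Let $i^*$ be the first index with $|S_i|>4(i/n)^{1/4}$, or $n$ if there is none. Write $S=S_{i^*}$ and $v=i^*/n$. Since each increment has size $n^{-1/2}$,

$$|S|\le5v^{1/4}.\tag{8}$$

A state $s_i$ in the window is *active* if its root is labeled and $i\le i^*$. Given the window and labels, its activity depends only on the signs of its strict ancestors. At an active state in a tree labeled $\delta$, define

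$$\nu(a\mid s)=\frac{1-\beta a\sigma_s}2,\qquad\beta=\frac\delta{\sqrt n}.$$

At all other states, let $\nu=\pi^E$. In a tree labeled $\delta$,

$$\delta S\le Z^\nu\le\delta S+\delta^2.\tag{9}$$

In particular, $|Z^\nu|\le1$ everywhere.

**Step 1: the policy has error greater than $\epsilon$.** Fix all hidden variables and a tree labeled $\delta$. Under the expert, $\mathbb ES=0$. Under $\nu$,

$$M_i=S_{i\wedge i^*}+\delta(i\wedge i^*)/n$$

is a martingale whose increments have variance at most $1/n$. If $i^*<n$, then $|M_{i^*}|\ge3(i^*/n)^{1/4}$. By (5), this has probability at most

$$\sum_{i\le n}\frac1{9\sqrt{in}}\le\frac29.$$

Thus $\mathbb E_\nu S=-\delta\,\mathbb E_\nu v\le-7\delta/9$. Since $|S|\le5$, the total variation distance within this tree is at least $7\delta/90\ge\delta/13$. Summing with (7) gives $\mathrm{TV}(P^E,P^\nu)\ge\rho/13>\epsilon$.

**Step 2: probes reveal almost nothing about the window or labels.** Fix a procedure with budget $k$. Let $K_s$ be its number of probes at $s$, and let $Y_s$ be the sum of the answers. In each labeled tree, put $\alpha=\operatorname{artanh}\beta$.

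Let $\mathbb P$ be the actual joint law of the hidden variables and transcript. Define a second law $\widetilde{\mathbb P}$ as follows. Run the procedure with fair-coin answers, independently of the window and labels. Then draw the signs from the roots downward. At an active state, give $\sigma_s$ mean $-\tanh(\alpha Y_s)$. At an inactive state, draw it uniformly.

We claim that

$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\longrightarrow0\quad\text{as }L\to\infty,\tag{10}$$

uniformly over procedures with budget $k$.

Put $\zeta=L^{-1/4}$ and $\Lambda=\lceil L^{1/8}\rceil$. Truncate the procedure as soon as either of the following occurs:

1. A running sum at a state with depth in $I$ exceeds $\zeta\sqrt n$ in absolute value.
2. The number of probes at depths in $I$ reaches $\Lambda n$.

Let $\mathbb P'$ and $\widetilde{\mathbb P}'$ be the two laws constructed from the truncated procedure. Each agrees with its untruncated version on the event of no truncation. Therefore

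$$\mathrm{TV}(\mathbb P,\widetilde{\mathbb P})\le\widetilde{\mathbb P}(\text{truncation})+\mathrm{TV}(\mathbb P',\widetilde{\mathbb P}').\tag{11}$$

Under $\widetilde{\mathbb P}$, the untruncated transcript is independent of $I$. Given $n$, each depth belongs to $I$ with probability $n/H$. By Markov's inequality, the second truncation event has probability at most $k/\Lambda$.

Let $Y_s^*$ be the largest absolute running sum at $s$. The answers are fair coins, so Doob's inequality gives

$$\widetilde{\mathbb E}\sum_s(Y_s^*)^2\le4\widetilde{\mathbb E}\sum_sK_s\le4kH.$$

The first truncation event consequently has probability at most

$$\frac1L\sum_{\ell=L+1}^{2L}\frac{2^\ell}H\,\widetilde{\mathbb E}\,\#\{s:(Y_s^*)^2>\zeta^22^\ell\}
\le\frac2{LH\zeta^2}\widetilde{\mathbb E}\sum_s(Y_s^*)^2
\le\frac{8k}{L\zeta^2}.$$

It remains to compare the truncated laws. Relative to uniform signs and fair answers, their densities are respectively

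$$\prod_{s\text{ active}}\frac{e^{-\alpha\sigma_sY_s}}{(\cosh\alpha)^{K_s}}
\qquad\text{and}\qquad
\prod_{s\text{ active}}\frac{e^{-\alpha\sigma_sY_s}}{\cosh(\alpha Y_s)}.$$

Their ratio is $\prod_{s\text{ active}}\cosh(\alpha Y_s)/(\cosh\alpha)^{K_s}$. Consider a probe at an active state with previous sum $Y$ and answer $y$. It multiplies this ratio by $1+\beta y\tanh(\alpha Y)$.

Under $\mathbb P'$, conditional on all hidden variables and the past, $y$ has mean $-\beta\sigma_s$. The expected logarithmic increment is therefore at most

$$\beta^2\alpha|Y|\le\beta^2\alpha\zeta\sqrt n\le\zeta/n.$$

There are at most $\Lambda n$ such probes, so $\mathrm{KL}(\mathbb P'\|\widetilde{\mathbb P}')\le\Lambda\zeta$. By Pinsker's inequality, (11) is at most

$$\frac k\Lambda+\frac{8k}{L\zeta^2}+\sqrt{\Lambda\zeta}.$$

This tends to zero and proves (10).

**Step 3: only a constant number of scales contribute.** Work under $\widetilde{\mathbb P}$. Along the selected demonstration, put $x_h=-a_hY_{s_h}$. This integer vector is independent of the window and labels, and

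$$\widetilde{\mathbb E}\|x\|_2^2\le\widetilde{\mathbb E}\sum_sY_s^2\le kH.$$

Define

$$r=\Delta(x,I)+n^{-3/2}\sum_{h\in I}x_h^2.$$

By Lemma 5 and $n\ge2^L$,

$$\widetilde{\mathbb E}r\le4\sqrt{k/L}+k2^{-L/2}\longrightarrow0.\tag{12}$$

Condition on the transcript, window and labels, and suppose the selected root has label $\delta$. Let $y$ and $w$ be the conditional means of $S$ and $v$. Put $\lambda=\delta\bar x$.

At an active step $h$, the conditional mean of $a_h\sigma_{s_h}$ given the preceding signs is $\tanh(\alpha x_h)$. Because $x_h$ is an integer,

$$|\tanh(\alpha x_h)-\beta x_h|\le\alpha^2x_h^2+(\alpha-\beta)|x_h|\le5\beta^2x_h^2.$$

Optional stopping and the definition of $\Delta$ now give

$$|y-\lambda w|\le r.$$

By (8) and concavity, we also have $y\le5w^{1/4}$.

Suppose $y>2r$. Then $\lambda>0$ and $\lambda w\le3y/2$. Hence $y^4\le625\cdot3y/(2\lambda)$, which gives $y\le10\lambda^{-1/3}$. Also, $y\le\lambda+r$ because $w\le1$. Thus, in all cases,

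$$y\le\varphi(\delta\bar x)+2r,\qquad
\varphi(\lambda)=\begin{cases}\min\{\lambda,10\lambda^{-1/3}\},&\lambda>0,\\0,&\lambda\le0.\end{cases}$$

The numbers $\delta_j$ form a geometric sequence. Splitting the sum at $\delta_j\bar x=1$ shows that $\sum_j\varphi(\delta_j\bar x)\le C$, uniformly in $\bar x$ and $J$.

The selected root has label $\delta_j$ with probability $p_j$, independently of the transcript and window. By (7) and (9),

$$\widetilde{\mathbb E}Z^\nu\le\frac\rho J\,\widetilde{\mathbb E}\sum_{j=1}^J\big(\varphi(\delta_j\bar x)+2r+\delta_j\big)\le\frac{C\rho}J+2\rho\,\widetilde{\mathbb E}r.$$

Finally, $|Z^\nu|\le1$. By (10) and (12), we can choose $L$, depending only on $k$ and $\epsilon$, so that every procedure satisfies

$$\mathbb EZ^\nu\le\frac{C\rho}J\le\frac{C'\epsilon}{\log(1/\epsilon)}.$$

Lemma 4 completes the proof. ∎

### C.4 Proof of Theorem 1

If $k\ge A$, apply Theorem 2 with

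$$J=\left\lfloor\log_2\min\{\sqrt{k/A},\,1/\epsilon\}\right\rfloor.$$

If $k<A$, supply independent expert trajectories. The conditional expected regret is then $\mathrm{KL}(P^E\|P_t)\ge2\,\mathrm{err}_t^2$, so $\mathbb E[N_\epsilon]\le R/(2\epsilon^2)$. These two cases prove the upper bound. The lower bound follows by taking the larger of the two bounds in Theorem 4.

For exact access, Theorem 3 gives the upper bound. For the lower bound, take one state, $H=1$, and a deterministic expert. Let the learner assign probability $1-\epsilon'$ to the expert's action for $\lfloor R/\log\frac1{1-\epsilon'}\rfloor$ rounds, and then switch to $\pi^E$. It is an $R$-regret learner. Let $\epsilon'\downarrow\epsilon$. ∎

## D Proofs for Standard Learners

### D.1 Proof of Corollary 1

(a) The product of the learner's predictive action probabilities is the prior average of the corresponding products under $\Pi$. It is therefore at least $1/|\Pi|$ times the product under $\pi^E$.

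(b) With the stated step size, projected gradient descent satisfies [17]

$$\sum_{t\le T}\langle g_t,\theta_t-\theta^*\rangle\le\frac{D^2}{2\eta}+\frac{\eta B^2T}2=DB\sqrt T,\tag{13}$$

where $g_t$ is the update gradient. The log loss of a linear softmax policy is convex, so the left side bounds $\mathrm{Reg}_T$.

(c) The soft Bellman equations give

$$\log\pi_\theta(a\mid s)=\langle\theta,\phi(s,a)\rangle+\mathbb E[V_\theta(s')\mid s,a]-V_\theta(s),$$

with zero terminal value. Under any policy $q$ executed in the MDP, the expected log loss telescopes to

$$f(\theta)=\mathbb EV_\theta(s_1)-\langle\theta,\mu^q\rangle.$$

This function is convex and has gradient $\mu^{\pi_\theta}-\mu^q$ [18]. Each round of RACE executes a mixture of such policies. Its conditional expected regret is therefore at most the conditional expectation of $\langle g_t,\theta_t-\theta^*\rangle$. Apply (13). ∎

### D.2 Proof of Proposition 1

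Let $(s_t,a_t)$ be the second state and action in round $t$. The update is

$$\theta_{t+1}=\theta_t+\eta_t(a_t\sigma_{s_t}-\tanh\theta_t).$$

Call $s_t$ *fresh* if it has been neither probed nor visited before the transition into it. It fails to be fresh with probability at most $(2k+1)t/n$.

Condition on the past up to this transition, including $\theta_t$. At a fresh state, $\sigma_{s_t}$ is uniform. The KL divergence between the answers under its two values is $2\theta_t\tanh\theta_t\le2\theta_t^2$ per probe.

Let $K$ count the probes at this state before the action is chosen. The chain rule and Pinsker's inequality, averaged over the two directions, give

$$|\mathbb E[a_t\sigma_{s_t}]|\le|\theta_t|\sqrt{\mathbb EK}$$

under this conditioning. The round has at most $2k$ probes in expectation. Multiplying the update by $\operatorname{sign}(\theta_t)$ and applying Jensen's inequality therefore gives

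$$\mathbb E|\theta_{t+1}|\ge\big(1-(1+\sqrt{2k})\eta_t\big)\mathbb E|\theta_t|-\eta_t\frac{(2k+1)t}n.$$

Iterating proves the claim. ∎
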